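\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nk}{\mathcal{N}_{\kappa}}
\newcommand{\Nout}{\mathcal{N}^{-1}_{\kappa}}
\newcommand{\gi}{\nabla_{\theta^i}}

\begin{document}

\title{A one-step attenuation bound suffices for decentralized
policy gradients in radar networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized multi-agent reinforcement learning (MARL) depends on
approximating values and gradients from neighborhood information. Suttle,
Sharma, and Sadler obtained such approximations for radar networks by proving
that $Q$ functions depend weakly on distant radars and transferring this
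property to policy gradients. We give a shorter proof, in which the gradient
bounds do not pass through decay of the $Q$ function. Since transmit powers do
not affect motion, all future rewards form a baseline and cancel exactly. What
remains is one estimate on the immediate reward. The argument needs no case
analysis, removes the mixing constants from the gradient bounds, and proves an
assumption that the original work left open. The decay of the $Q$ function
follows from the same estimate in a few lines. We state two conditions that the
original proof uses tacitly and correct one cardinality in its conclusion.
Three-radar examples show that the results are false without these amendments.
\end{abstract}

\section{Introduction}

Scalable MARL over networks rests on the idea that distant agents have little
effect on each other's values. The standard analysis, due to Qu et al.\
\cite{qu2020,qu2022}, has two stages: one proves a decay property for $Q$
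functions, and then inserts truncated $Q$ functions into the policy gradient
theorem \cite{sutton1999}. Recent work has weakened the conditions for decay
\cite{chakraborty2026} and derived finite-sample guarantees from it
\cite{zhang2026}. When agents evolve independently and are coupled only through
neighborhood rewards, truncation is exact \cite{liu2022}.

In a radar network every transmitter interferes with every receiver, but path
loss makes distant interference small. Suttle, Sharma, and Sadler
\cite{suttle2025} carried out the two-stage analysis in this setting. Their
Theorem~1 establishes decay through a comparison of trajectories and a
four-case study of the radar-target geometry. Their Theorem~2 deduces gradient
error bounds, using an additional assumption on gradients between distant
radars, which they conjecture can be proved. We know of no other proof of these
results.

In this paper, we observe that the gradient bounds concern a single time step.
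The tools are classical: likelihood ratios and baselines \cite{williams1992},
and comparison with a default action, as in difference rewards
\cite{wolpert2001,castellini2020}. Separating off the part of a value function
that actions cannot influence is familiar from work on exogenous states
\cite{dietterich2018}. For the decay theorem we retain from \cite{suttle2025}
the idea of subtracting the neighborhood reward and summing a geometric series.

Our contributions are the following: (i) we derive both theorems of
\cite{suttle2025} from two short lemmas, with one chain of inequalities in
place of the geometric cases; (ii) we obtain the gradient bounds with a
constant free of mixing parameters, and prove the conjectured inter-agent
bound; (iii) we show by example that two tacit conditions of the original proof
cannot be omitted, and that a neighborhood must replace its complement in part
(iii) of its Theorem~2. Our proofs invoke no result from the works cited.

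\section{Problem Formulation}

This section recalls the model of \cite{suttle2025}, first the channel and then
the decision process built on it.

\subsection{Radar network model}

Radar $i\in\N=\{1,\dots,n\}$ transmits at power $a^i\in[0,a^{max}]$. It lies at
distance $R_i$ from a target and $d_{ik}$ from radar $k$. The gains of the
reflected and direct paths are
\begin{equation}\label{eq:range}
h^\tau_{ki}=\frac{G_tG_r\sigma^{RCS}_{ki}\lambda^2}{(4\pi)^3R_k^2R_i^2},
\qquad
h^d_{ki}=\frac{G_t'G_r'\lambda^2}{(4\pi)^2d_{ik}^2}.
\end{equation}
Here the antenna gains $G_t,G_r,G_t',G_r'$ and wavelength $\lambda$ are positive
constants, and $\sigma^{RCS}_{ki}\ge0$ is a radar cross section. Given
cross-correlation coefficients $c_{ki}\ge0$, put
$b_{ki}=c_{ki}(h^d_{ki}+h^\tau_{ki})$. The reward of radar $i$ is its
signal-to-interference-plus-noise ratio
\begin{equation}\label{eq:sinr}
r^i(s,a)=\frac{h^\tau_{ii}(s)\,a^i}
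{\sigma^i(s,a)^2+\sum_{k\ne i}b_{ki}(s)\,a^k},
\end{equation}
where the state $s$ records the positions and motion of the target and radars.

\subsection{Multi-agent MDP formulation}

Radars within distance $R$ are adjacent in a fixed undirected graph. Let
$\Nk(i)$ be the $\kappa$-hop neighborhood of $i$, including $i$, and set
\[
\Nout(i)=\N\setminus\Nk(i),\quad n_i=|\Nout(i)|,\quad \bar n=\max_j n_j.
\]
Relative to radar $i$, we split a state-action pair as $z=(s,a)=(x,y)$. The
part $x$ holds the shared target state and the states and actions of $\Nk(i)$,
and $y$ holds the remaining coordinates. A function of $x$ alone is called
\emph{$i$-local}. The neighborhood reward $r^i_\kappa$ is \eqref{eq:sinr} with
the sum restricted to $\Nk(i)$ and with the neighborhood noise $\sigma^i_\kappa$
in place of $\sigma^i$.

The state is a Markov chain whose kernel $p$ \emph{does not depend on the
actions}. Actions are drawn from
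$\pi_\theta(a|s)=\prod_i\pi^i_{\theta^i}(a^i|s^{\Nk(i)})$. Whenever gradients
are taken, each factor is a density with respect to a fixed measure,
differentiable in $\theta^i$ on an open parameter set, and
$\psi^i=\gi\log\pi^i_{\theta^i}$ denotes its score. Each radar also has a
bounded cost $c^i(s,a)$.\footnote{Boundedness only ensures that values and
gradients exist. For any costs obeying the policy gradient formula, which
\cite{suttle2025} takes for granted, Assumption~\ref{as:cost} makes every error
in our theorems zero.} All functions are measurable.

\section{One-step attenuation suffices}

In this section we state the hypotheses, prove the two lemmas, and deduce the
theorems. For a bounded function $f(s,a)$, write
\begin{align*}
J_f(\theta)&=\lim_{T\to\infty}\frac1T\sum_{t<T}\E_{\pi_\theta}[f(z_t)],\\
Q^f_\theta(z)&=\sum_{t\ge0}
\big(\E_{\pi_\theta}[f(z_t)\mid z_0=z]-J_f(\theta)\big).
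\end{align*}
Both are linear in $f$.

\subsection{Assumptions}

The following assumptions carry the same numbers as in \cite{suttle2025}. The
first three concern the network, and the next two concern the chain and the
policies. The sixth is the conjectured one, and we will prove it.

\begin{assumption}[Network Coverage]\label{as:cover}
For some $g=g(\kappa,R)\ge1$, we have $d_{ik}(s)\ge g$ whenever $k\in\Nout(i)$.
\end{assumption}

\begin{assumption}[Pairwise Cost Independence]\label{as:cost}
$Q^{c^i}_\theta$ depends only on $(s^i,a^i)$, and $\gi J_{c^j}=0$ for $j\ne i$.
\end{assumption}

\begin{assumption}[Regularity Conditions]\label{as:reg}
Uniformly in all arguments, $R_i\ge1$, $\sigma^{RCS}_{ki}\le\bar\sigma^{RCS}$,
$c_{ki}\le\bar c$, and $\sigma^i,\sigma^i_\kappa\ge\underline\sigma$, for
positive finite constants $\bar\sigma^{RCS},\bar c,\underline\sigma$.
\end{assumption}

\begin{assumption}[Uniform Ergodicity]\label{as:mix}
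There are a distribution $\mu$ and constants $m>0$, $\rho\in(0,1)$ with
$\sup_A|p^t(s,A)-\mu(A)|\le m\rho^t$ for all $s$ and $t\ge0$.
\end{assumption}

\begin{assumption}[Bounded Scores]\label{as:score}
$\norm{\psi^i}\le L^i$ for every $i$.
\end{assumption}

\begin{assumption}[Bounded Inter-agent Gradients]\label{as:far}
$\norm{\gi J_{r^j}(\theta)}\le\varepsilon_\kappa$ for all $\theta$, $i$, and
$j\in\Nout(i)$.
\end{assumption}

The proof of Theorem~1 in \cite{suttle2025} also relies on two conditions that
are not in this list.
\begin{enumerate}[(C1)]
\item $\sigma^i=\sigma^i_\kappa$, and both $\sigma^i_\kappa$ and $r^i_\kappa$
are $i$-local.
\item $\E_{\pi_\theta}[r^i_\kappa(z_t)\mid z_0=z]$ is $i$-local for every $t$.
\end{enumerate}
There, the locality in (C1) is treated as part of the definitions, and the two
noise terms are cancelled when $r^i-r^i_\kappa$ is put over a common
denominator. Condition (C2) is the step that equates the expected neighborhood
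rewards from two initial conditions. Section~\ref{sec:examples} shows that the
decay theorem fails if either condition is dropped. Our gradient bounds will
not need (C2).

\begin{remark}
Condition (C2) holds for static radars, since the whole state is then the
target's. It also holds if the law of $s^{\Nk(i)}_{t+1}$ depends only on
$s^{\Nk(i)}_t$ and each $\pi^j$ reads only $s^j$, since the neighborhood then
evolves on its own. The latter is the mechanism of \cite[Lemma~1]{liu2022}.
\end{remark}

\subsection{Local Values and Local Gradients}

Our constants are
\begin{gather*}
H=\frac{G_tG_r\bar\sigma^{RCS}\lambda^2}{(4\pi)^3},\qquad
H'=\frac{G_t'G_r'\lambda^2}{(4\pi)^2},\\
C=\frac{\bar c\,(a^{max})^2H(H'+4H)}{\underline\sigma^4},\quad
M=C\Big(1+\frac{2m\rho}{1-\rho}\Big).
\end{gather*}
The first lemma says that silencing distant radars barely changes the reward.
Let $r^i_{\setminus K}$ denote $r^i$ evaluated with $a^k=0$ for all $k\in K$.

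\begin{lemma}\label{lem:silence}
Under Assumptions \ref{as:cover} and \ref{as:reg} and (C1), every
$K\subseteq\Nout(i)$ satisfies $0\le r^i_{\setminus K}-r^i\le C|K|/g^2$. In
particular, taking $K=\Nout(i)$,
\begin{equation}\label{eq:e}
e^i:=r^i_\kappa-r^i\in[0,\,Cn_i/g^2].
\end{equation}
\end{lemma}

\begin{proof}
For $k\in K$, since $R_i,R_k\ge1$,
\[
g\le d_{ik}\le R_i+R_k\le2R_iR_k .
\]
Hence $b_{ki}\le\bar c(H'+4H)/g^2$ by \eqref{eq:range}. The fractions
$r^i_{\setminus K}$ and $r^i$ have the same numerator, which is at most
$Ha^{max}$. Their denominators are at least $\underline\sigma^2$, and the second
exceeds the first by $\sum_{k\in K}b_{ki}a^k$. Therefore
\[
0\le r^i_{\setminus K}-r^i
\le\frac{Ha^{max}}{\underline\sigma^4}\sum_{k\in K}b_{ki}a^k
\le\frac{C|K|}{g^2}.\qedhere
\]
\end{proof}

The second lemma records what action-independent motion means for values and
gradients. From now on, $\E$ without a subscript averages over $s\sim\mu$ and
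$a\sim\pi_\theta(\cdot|s)$.

\begin{lemma}\label{lem:baseline}
Let Assumption \ref{as:mix} hold, and let $f$ take values in an interval of
length $\delta$. There is a function $B^f_\theta$ of the state alone, with
$|B^f_\theta|\le\delta m\rho/(1-\rho)$, such that
\begin{equation}\label{eq:Q}
Q^f_\theta(s,a)=f(s,a)-J_f(\theta)+B^f_\theta(s).
\end{equation}
If Assumption \ref{as:score} also holds, then for every bounded $u(s,a)$ that
does not depend on $a^i$,
\begin{equation}\label{eq:score}
\gi J_f(\theta)=\E[f\psi^i],\qquad \E[u\psi^i]=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar f(s)$ be the mean of $f(s,\cdot)$ under $\pi_\theta(\cdot|s)$.
Assumption~\ref{as:mix} gives $J_f=\int\bar f\,d\mu=\E[f]$. For $t\ge1$, the
$t$th term of $Q^f_\theta$ is $\int\bar f\,d(p^t(s,\cdot)-\mu)$. It does not
involve $a$ and has absolute value at most $\delta m\rho^t$. Summing gives
\eqref{eq:Q}.

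Since $\mu$ does not depend on $\theta$, differentiating $J_f=\E[f]$ gives the
first identity in \eqref{eq:score}. Differentiating $\int\pi^i_{\theta^i}=1$
shows that $\psi^i$ has mean zero given the state and the other actions, which
gives the second. Differentiation under the integral is valid because
Assumption~\ref{as:score} bounds the gradient of the density by
$2L^i\pi^i_{\theta^i}$ throughout a small ball around $\theta^i$.
\end{proof}

We can now prove the decay property, Theorem~1 of \cite{suttle2025}.

\begin{theorem}\label{thm:decay}
Let Assumptions \ref{as:cover}--\ref{as:mix}, (C1), and (C2) hold. For all
$\theta$, $i$, $f^i\in\{r^i,c^i\}$, and pairs $(x,y)$, $(x,\bar y)$ split
relative to $i$,
\[
\big|Q^{f^i}_\theta(x,y)-Q^{f^i}_\theta(x,\bar y)\big|\le\frac{Mn_i}{g^2}.
\]
\end{theorem}

\begin{proof}
For costs the difference is zero by Assumption~\ref{as:cost}. For rewards,
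$Q^{r^i}_\theta=Q^{r^i_\kappa}_\theta-Q^{e^i}_\theta$. The first term is
$i$-local by (C2). By \eqref{eq:e} and \eqref{eq:Q} with $\delta=Cn_i/g^2$, any
two values of the second differ by at most
$\delta+2\delta m\rho/(1-\rho)=Mn_i/g^2$.
\end{proof}

The explicit constant in \cite{suttle2025} is $2mC/(1-\rho)$, once we restore
the factor $\underline\sigma^{-4}$ that is dropped in its final displays. Our
$M$ is no larger when $m\ge1/2$. Assumption~\ref{as:mix} at $t=0$ forces
$m\ge1/2$ as soon as there are two states.

We turn to the main result. For each radar $j$, fix any probability measure
$w^j$ on its exterior coordinates $y$. For a function $F$ attached to radar $j$,
let $\widetilde F(x)=\int F(x,y)\,w^j(dy)$. The local gradient estimates of
\cite{suttle2025} are
\[
\widehat h^i_{f^j}=\E\big[\widetilde Q^{f^j}_\theta\psi^i\big],\qquad
\widehat h^i_f=\sum_{j\in\Nk(i)}\widehat h^i_{f^j},
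\]
where $f=\sum_jf^j$ is the total reward or the total cost.

\begin{theorem}\label{thm:grad}
Let Assumptions \ref{as:cover}--\ref{as:score} and (C1) hold. Fix $\theta$,
$i,j\in\N$, and $f\in\{r,c\}$, and let $\varepsilon_\kappa$ be any constant for
which Assumption~\ref{as:far} holds. Then:
\begin{enumerate}[(i)]
\item If (C2) also holds,
$|\widetilde Q^{f^i}_\theta-Q^{f^i}_\theta|\le Mn_i/g^2$ everywhere.
\item $\|\widehat h^i_{f^j}-\gi J_{f^j}\|\le CL^in_j/g^2$.
\item $\|\widehat h^i_f-\gi J_f\|\le
C\bar nL^i|\Nk(i)|/g^2+n_i\varepsilon_\kappa$.
\item For every $\eta\in\mathbb R^n$,
\begin{multline*}
\Big\|\sum_{l\in\Nk(i)}\eta^l\,\widehat h^i_{f^l}
-\sum_{l\in\N}\eta^l\,\gi J_{f^l}\Big\|\\
\le\sum_{l\in\Nk(i)}|\eta^l|\frac{CL^in_l}{g^2}
+\sum_{l\in\Nout(i)}|\eta^l|\,\varepsilon_\kappa .
\end{multline*}
\item If $j\in\Nout(i)$, then $\norm{\gi J_{r^j}}\le CL^i/g^2$. Thus
Assumption~\ref{as:far} always holds with
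$\varepsilon_\kappa=C\max_lL^l/g^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (i).} Average Theorem~\ref{thm:decay} over $\bar y\sim w^i$.

\medskip\noindent
\textbf{Part (ii).} By \eqref{eq:Q}, $Q^{f^j}_\theta-f^j$ is a bounded function
of the state alone. So is its average $\widetilde Q^{f^j}_\theta-\widetilde f^j$.
Both therefore vanish against the score, and \eqref{eq:score} gives
\begin{align}
\widehat h^i_{f^j}-\gi J_{f^j}
&=\E\big[(\widetilde Q^{f^j}_\theta-Q^{f^j}_\theta)\psi^i\big]\nonumber\\
&=\E\big[(\widetilde f^j-f^j)\psi^i\big].\label{eq:exact}
\end{align}
For costs, the first line is zero by Assumption~\ref{as:cost}. For rewards,
$r^j_\kappa$ is $j$-local, so $\widetilde r^j-r^j=e^j-\widetilde e^j$. By
\eqref{eq:e} this has absolute value at most $Cn_j/g^2$, while
$\norm{\psi^i}\le L^i$.

\medskip\noindent
\textbf{Parts (iii) and (iv).} The vector in (iv) equals
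\[
\sum_{l\in\Nk(i)}\eta^l\big(\widehat h^i_{f^l}-\gi J_{f^l}\big)
-\sum_{l\in\Nout(i)}\eta^l\,\gi J_{f^l}.
\]
Apply (ii) to the first sum. Each gradient in the second has norm at most
$\varepsilon_\kappa$ for rewards and is zero for costs. This proves (iv). Taking
every $\eta^l=1$ and using $n_l\le\bar n$ gives (iii).

\medskip\noindent
\textbf{Part (v).} Since $r^j_{\setminus\{i\}}$ does not depend on $a^i$,
\eqref{eq:score} gives
\[
\gi J_{r^j}=\E\big[(r^j-r^j_{\setminus\{i\}})\psi^i\big].
\]
The graph is undirected, so $i\in\Nout(j)$. Apply Lemma~\ref{lem:silence} to
radar $j$ with $K=\{i\}$.
\end{proof}

Since $C\le M$, parts (i), (ii), and (iv) give the corresponding parts of
Theorem~2 in \cite{suttle2025}. Part (iii) is printed there with the bound
\begin{equation}\label{eq:printed}
M\bar nL^in_i/g^2+n_i\varepsilon_\kappa,
\end{equation}
although the sum bounded in its proof has $|\Nk(i)|$ terms rather than $n_i$.
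Our (iii) is what that proof yields, with $C$ in place of $M$. It implies
\eqref{eq:printed} whenever $\Nk(i)$ contains at most half of the radars. In
general \eqref{eq:printed} is false, as we show next.

\section{Counterexamples}\label{sec:examples}

This section shows that (C1), (C2), and the correction to \eqref{eq:printed}
are needed for the statements themselves, and not just for our proofs.

All examples use one network. Let $\kappa=1$ and $R\ge2$. Place radars $1,2,3$
on a line at $0$, $1$, and $\xi\in\{R+\frac12,R+1\}$, and fix the target at
height $1$ above radar~1. The graph is the path $1$--$2$--$3$, and
$g(\kappa,R)=1+\kappa R/2$ satisfies Assumption~\ref{as:cover}. Take zero costs,
a constant cross section, and
$H=H'=a^{max}=c_{ki}=\sigma^i=\sigma^i_\kappa=1$. Then Assumptions
\ref{as:cost} and \ref{as:reg} and (C1) hold, with constants independent of
$R$. With superscripts indexing radars,
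\[
r^1=\frac{a^1}{1+\frac32a^2+b_{31}a^3}.
\]

\subsection{Decay Fails Without the Tacit Conditions}

Let $\xi$ keep its value with probability $3/4$ at each step and switch
otherwise, so Assumption~\ref{as:mix} holds with $m=\rho=1/2$. Let radar~1
always use power $1$ and radar~3 power $0$. Radar~2, which observes its
neighbor's position $\xi$, uses power $1$ if $\xi=R+1$ and power $0$ otherwise.
At times $t\ge1$ the reward $r^1$ is accordingly $2/5$ or $1$. Starting from
$a=0$, the two initial values of $\xi$ give values of $Q^{r^1}_\theta$ that
differ by
\[
\frac35\sum_{t\ge1}2^{-t}=\frac35 .
\]
These initial conditions agree on $\N_1(1)$, whereas $n_1/g^2\to0$ as
$R\to\infty$. So without (C2), no constant $M$ depending only on the quantities
in Assumptions \ref{as:reg} and \ref{as:mix} and on $a^{max}$ makes
Theorem~\ref{thm:decay} true. Influence relayed by a neighbor's policy, as
here, is studied in general in \cite{chakraborty2026}.

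For (C1), freeze $\xi=R+1$, so that (C2) holds, and change the total noise to
$(\sigma^1)^2=1+a^3$. At $a^1=1$ and $a^2=0$, raising $a^3$ from $0$ to $1$
lowers $r^1$ by at least $1/2$. By \eqref{eq:Q} it lowers $Q^{r^1}_\theta$ by
the same amount, for every $R$.

\subsection{The Printed Cardinality Fails}

Keep $\xi=R+1$ and return to unit noise, so that (C1) and (C2) both hold. Let
radars 1 and 3 use power $1$. Let radar~2 draw its power $v\in[0,1]$ from the
density proportional to $\exp(\theta v)$, whose score is $v-\E[v]$.
Assumptions \ref{as:cover}--\ref{as:score} hold, and hence so does
Assumption~\ref{as:far}. Take $w^1$ and $w^3$ to be point masses at zero power.
Then $\widetilde r^2=r^2$, and for $j\in\{1,3\}$,
\[
\widetilde r^j-r^j=
\frac{h^\tau_{jj}\,b_{13}}{(1+b_{2j}v)(1+b_{2j}v+b_{13})}
\]
is strictly decreasing in $v$. By \eqref{eq:exact}, the error of
$\widehat h^2_r$ is the covariance of $v$ with a strictly decreasing function
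of $v$, so it is nonzero. Yet $n_2=0$, so \eqref{eq:printed} is zero.

\section{Conclusion}

We have reduced the local approximation theory of \cite{suttle2025} to a bound
on the effect of silencing distant radars for one step. Mixing rates and
locality of the dynamics affect how well $Q$ functions can be truncated, but
they do not enter the gradient error bounds. The gradient approximations behind
the saddle point algorithms of \cite{suttle2025} are therefore valid for
$\kappa$-hop policies and coupled radar motion, with no separate assumption on
inter-agent gradients. The cancellation relies on motion being independent of
the actions, so joint motion planning and power allocation would need a further
argument.

\end{document}
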